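# The Exact Minimax Risk of Jointly Estimating Multiple Sparse Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimators of several Gaussian graphical models are meant to borrow strength across categories. We determine how much can be borrowed. Consider $K$ categories with $n$ observations each on $p$ variables, and precision matrices with eigenvalues bounded away from zero and infinity. There are $q$ links at unknown locations, with maximum degree $d$, and link $\ell$ may be present in a set of $s_\ell$ categories. Suppose that $K$, $d$ and the number of admissible sets are $p^{o(1)}$, that $q\le pd/4$, and that $d^4\log p=o(\sqrt n)$. We prove that the minimax risk under entropy loss is
$$(1+o(1))\,\frac{Kp+\sum_\ell\psi(s_\ell)}{n},$$
where $\psi(s)$ is the larger of $s$ and the positive root of $x-s\log(1+x/s)=2\log p$. A polynomial-time estimator attains this risk without knowing how many links there are or which categories share them. It needs no incoherence or minimum signal condition. The formula has a phase transition: once a link is shared by $2\log p/(1-\log2)$ categories, not knowing its location costs nothing to first order. We also find the exact risk of separate estimation. Finally, when $K(p+q)\log p=o(n)$, we show that global minimizers of the hierarchically penalized likelihood are in general not minimax, however they are tuned.

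KEY WORDS: Block thresholding, entropy loss, graphical models, hierarchical penalty, minimax risk.

## 1 Introduction

A Gaussian graphical model links two variables when the corresponding element of the precision matrix is nonzero. When data come from several related categories, many links are expected to recur. Guo, Levina, Michailidis and Zhu (2011) proposed to exploit this with a hierarchical penalty, and their simulations showed a clear reduction in entropy loss relative to separate estimation. Their theory gives a local minimizer with Frobenius error $O_P(\sqrt{(p+q)\log p/n})$. This is the rate that Rothman et al. (2008) had obtained for one graph, so it does not measure the gain from joint estimation.

Many joint estimators have followed, including those of Danaher et al. (2014), Zhu et al. (2014), Lee and Liu (2015), Cai, Li, Liu and Xie (2016) and Bhowal et al. (2026); see Tsai et al. (2022) for a survey. Ma and Michailidis (2016) allow links to be shared within prescribed groups of categories. For a common support of degree $d$, Ren et al. (2019) obtain squared errors of order $d(K+\log p)/n$ per node, in line with the rates for group-sparse regression (Lounici et al., 2011). Minimax rates for a single precision matrix are given by Cai, Liu and Zhou (2016).

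These bounds contain unspecified factors that depend on the conditioning of the model. Such factors hide the entire benefit of joint estimation when $K$ is fixed. They also hide the cost of learning the graph when $K$ is of order $\log p$ or more. Exact minimax risks are known for sparse normal means (Donoho et al., 1992) and for regression with independent Gaussian predictors (Su and Candès, 2016). To our knowledge none is known for sparse precision matrices, even when $K=1$. The difficulty is that the Fisher information is unknown, is not diagonal, and differs between categories.

In this paper we find the exact risk for well-conditioned models of subpolynomial degree, under the conditions in Section 3. It is a sum of prices, one for each link. In units of $1/n$, a link shared by $s$ categories has the following prices.

* It costs $2s\log p$ under separate estimation, and $s$ if its location is known.
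* It costs $\psi(s)$ under optimal joint estimation. This is asymptotic to $2\log p$ for $s=o(\log p)$, and equals $s$ for $s\ge 2\log p/(1-\log 2)\approx6.52\log p$.
* It costs at least $2s^{1/3}\log p$ for global minimizers of the hierarchical criterion, when $K$ is fixed and $(p+q)\log p=o(n)$.

None of these expressions involves the condition number. The optimal price is attained by a polynomial-time estimator based on the following dichotomy. Apparent links that interact through the Fisher information form clusters. Noise alone almost never produces a large cluster, so large clusters can be accepted without a test. Different small clusters are nearly orthogonal, so each can be tested efficiently on its own.

Several ingredients are borrowed. We start from the estimator of Cai et al. (2011) and the bias correction of Janková and van de Geer (2015). Screening followed by an analysis of small connected components is due to Ji and Jin (2012), Jin et al. (2014) and Ke et al. (2014), who used it for variable selection in regression. The chi-square equation defining $\psi$ is of the type used for block thresholding by Cai (1999), and our choice among sets of categories follows the idea of Lepski (1991).

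Section 2 describes the estimator, Section 3 states the results, and Section 4 evaluates them in three examples. Proofs are in the Appendix.

## 2 Methodology

For $1\le k\le K$ we observe $n$ independent vectors from $N(0,\Sigma^{(k)})$, independently across $k$. Write $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$ and $\Omega=\{\Omega^{(k)}\}_{k=1}^K$. Matrix operations on such $K$-tuples are performed category by category. We use the total entropy loss
$$D(\widehat\Omega,\Omega)=\sum_{k=1}^K\Big[\operatorname{trace}(\Sigma^{(k)}\widehat\Omega^{(k)})-\log\det(\Sigma^{(k)}\widehat\Omega^{(k)})-p\Big].$$

A *position* is an unordered couple $e=\{j,j'\}$ of variables. It is a *pair* if $j\ne j'$, and *diagonal* otherwise. An *entry* is a position together with a category. On $K$-tuples of symmetric matrices we use the inner product
$$\langle U,V\rangle=\tfrac12\sum_k\operatorname{trace}(U^{(k)}V^{(k)}),$$
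with norm $\|\cdot\|$. The entries index orthonormal coordinates, namely $V^{(k)}_{jj'}$ for a pair and $V^{(k)}_{jj}/\sqrt2$ for a diagonal position. A subscript $F$ denotes restriction to a set $F$ of entries, and $|\cdot|$ denotes Euclidean norm or cardinality.

The estimator is given eigenvalue bounds $\tau_1,\tau_2$ and a degree bound $d$. It is also given a family $\mathcal A$ of subsets of $\{1,\dots,K\}$, containing the empty set and the full set. Its members are the sets of categories that may share a link. For a tolerance $\varepsilon\in(0,1/10]$, put
$$L=\log p,\qquad \alpha=\tau_1^2/4,\qquad\beta=4\tau_2^2,\qquad J=\lceil32\beta/(\alpha\varepsilon^2)\rceil,$$
and let $r$ be the least integer with $(1-\alpha/\beta)^{r+1}\le\varepsilon$. For $s\geq1$ define $h_s$, $\rho(s)>0$ and $\psi(s)$ by
$$h_s(x)=x-s\log(1+x/s),\qquad h_s(\rho(s))=2L,\qquad\psi(s)=\max\{s,\rho(s)\}.\tag{1}$$

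### 2.1 The Joint Estimation Method

In each category, let $S_0$ be the sample covariance matrix of the first $n_0=\lceil\varepsilon n\rceil$ observations, and $S_1$ that of the remaining $n_1$. Put $M=\tau_2\sqrt{d+1}$ and $t=C_0\sqrt{\log(np)/n_0}$, where $C_0$ is a large constant depending on $\tau_1$.

We first compute a pilot $\widetilde\Omega$. In each category and for each $j$, minimize $|w|_1$ subject to $|S_0w-\mathbf e_j|_\infty\le Mt$. Collect the solutions as columns, symmetrize by copying the upper triangle, and set to zero the off-diagonal elements of absolute value at most $2M^2t$. We reset all $K$ pilots to the identity if a program is infeasible, if an eigenvalue falls outside $[\tau_1/2,2\tau_2]$, or if the union of the pilot graphs has degree above $d$.

Next define
$$Y=\sqrt{n_1}\,(2\widetilde\Omega-\widetilde\Omega S_1\widetilde\Omega),\qquad \mathsf CV=\widetilde\Omega V\widetilde\Omega,\qquad\mathsf H=\mathsf C^{-1}.$$
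The statistic $Y$ has approximate mean $\sqrt{n_1}\,\Omega$ and approximate covariance operator $\mathsf C$. The squared norm $\|V\|_{\mathsf H}^2=\langle V,\mathsf HV\rangle$ approximates the entropy loss. Let $Z_{e,k}$ be the $(e,k)$ coordinate of $Y$, divided by the square root of the corresponding diagonal element of $\mathsf C$.

The spectrum of $\mathsf C$ lies in $[\alpha,\beta]$. Hence $\mathsf P=\beta^{-1}\sum_{i=0}^r(I-\mathsf C/\beta)^i$ satisfies
$$(1-\varepsilon)\mathsf H\preceq\mathsf P\preceq\mathsf H,\qquad(1-\varepsilon)^2\mathsf H\preceq\mathsf{PCP}\preceq\mathsf P.\tag{2}$$
Call two positions *neighbours* if their endpoints can be matched so that matched endpoints are within distance $r$ in the union of the pilot graphs. The operator $\mathsf P$ connects only entries in the same category at neighbouring positions. Each position has at most $(d+1)^{2r}$ neighbours, itself included. For a set $F$ of entries, define the standardized score
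$$X(F)=\{(\mathsf{PCP})_{FF}\}^{-1/2}(\mathsf PY)_F .$$

### 2.2 The Algorithm

**Step 0.** Compute $\widetilde\Omega$, $Y$ and $\mathsf P$.

**Step 1.** For each pair $e$, call $A\in\mathcal A$ *acceptable* if
$$\sum_{k\in B\setminus A}Z_{e,k}^2\le|B\setminus A|+\varepsilon(|B|+L)\quad\text{for all }B\in\mathcal A.\tag{3}$$
Let $\widehat A_e$ be an acceptable set of smallest cardinality. For diagonal positions let $\widehat A_e$ be the full set. The *candidates* are the positions with $\widehat A_e\neq\emptyset$.

**Step 2.** Divide the candidates into *clusters*, the connected components of the neighbour relation among candidates. The entries of a cluster are the $(e,k)$ with $e$ in the cluster and $k\in\widehat A_e$. A cluster is *small* if it has at most $J$ positions, none of them diagonal.

**Step 3.** Discard a small cluster with entry set $F$ if
$$|X(F)|^2\le(1+\varepsilon)\{|F|+\rho(|F|)\}.$$
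Retain all other clusters, and let $\widehat G$ be the set of their entries.

**Step 4.** Let $\Pi_G$ denote the $\mathsf H$-orthogonal projection onto the tuples supported on $G$, and put $\check\Omega=\Pi_{\widehat G}Y/\sqrt{n_1}$. Truncate the eigenvalues of $\widetilde\Omega^{-1/2}\check\Omega\widetilde\Omega^{-1/2}$ to $[1-\varepsilon,1+\varepsilon]$. Multiply the result on both sides by $\widetilde\Omega^{1/2}$ to obtain $\widehat\Omega_\varepsilon$.

The algorithm uses only linear programming, linear algebra and connected components. Its running time is polynomial in $n,p,K,|\mathcal A|$ and $\log(1/\varepsilon)$. The truncation in Step 4 ensures positive definiteness, and need not preserve exact zeros.

## 3 Asymptotic Properties

A *profile* is a list $A_1,\dots,A_q$ of nonempty members of $\mathcal A$, with repetitions allowed. Write $s_\ell=|A_\ell|$. Fix constants $0<\tau_1<1<\tau_2$, and let $\mathcal F$ be the class of all $\Omega$ satisfying the following conditions.

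**(A)** The eigenvalues of every $\Omega^{(k)}$ lie in $[\tau_1,\tau_2]$.

**(B)** There are distinct pairs $e_1,\dots,e_q$, forming a graph of maximum degree at most $d$, such that an off-diagonal element $\omega_e^{(k)}$ vanishes unless $e=e_\ell$ and $k\in A_\ell$ for some $\ell$.

The values of a link in different categories are unrelated. They may have different signs, be arbitrarily small, or be zero. We let $p\to\infty$, and allow everything except $\tau_1,\tau_2$ to vary with $p$ subject to

**(C)** $K$, $d\ge1$ and $|\mathcal A|$ are $p^{o(1)}$, and $d^4\log p=o(\sqrt n)$.

The second requirement follows from the first if $n\ge p^c$ for some $c>0$. For bounded degree it reads $\log p=o(\sqrt n)$. The family $\mathcal A$ may consist of all subsets if $K=o(\log p)$. For any $K=p^{o(1)}$ it may contain all singletons, all intervals, or all groups in a tree of categories. Put
$$N=Kp+\sum_{\ell=1}^q\psi(s_\ell).$$

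**Theorem 1** *(Adaptive upper bound)* Suppose (C) holds. There is a constant $C$, depending only on $\tau_1,\tau_2$, such that for each fixed $\varepsilon\in(0,1/10]$, all large $p$ and all profiles,
$$\sup_{\Omega\in\mathcal F}\mathbb E\,D(\widehat\Omega_\varepsilon,\Omega)\le(1+C\sqrt\varepsilon)\,N/n .$$
Consequently, the bound $(1+o(1))N/n$ holds along a sequence $\varepsilon\to0$ that does not depend on the profile.

Let $R_{\rm joint}$ be the minimax risk $\inf_{\widehat\Omega}\sup_{\mathcal F}\mathbb ED(\widehat\Omega,\Omega)$. Let $R_{\rm sep}$ be the minimax risk when $\widehat\Omega^{(k)}$ may use only the $k$-th sample. Let $R_{\rm known}$ be the minimax risk when $e_1,\dots,e_q$ are revealed. In all three cases the estimator may know the profile.

**Theorem 2** *(Exact minimax risk)* Suppose (C) holds and $q\le pd/4$. Then
$$nR_{\rm joint}\sim Kp+\sum_\ell\psi(s_\ell),\qquad nR_{\rm sep}\sim Kp+2\log p\sum_\ell s_\ell,\qquad nR_{\rm known}\sim Kp+\sum_\ell s_\ell .$$

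Since $h_s(s)=s(1-\log2)$, we have $\psi(s)=s$ exactly when $s\ge2\log p/(1-\log 2)$. The two branches of $\psi$ come from different least favourable models. Below the transition, the worst links are just too weak to be located, and their whole energy $\rho(s)$ is lost. Above it, the cost of estimating $s$ unrelated values exceeds the energy that a link can hide.

We now turn to the criterion of Guo et al. (2011),
$$\sum_k\Big[\operatorname{trace}(S^{(k)}\Omega^{(k)})-\log\det\Omega^{(k)}\Big]+\lambda\sum_{j\ne j'}\Big(\sum_k|\omega^{(k)}_{jj'}|\Big)^{1/2},\tag{4}$$
where $S^{(k)}$ is computed from all $n$ observations.

**Theorem 3** *(The hierarchical penalty)* Suppose (C) holds, $1\le q\le pd/4$, and $K(p+q)\log p=o(n)$. Let $\widehat\Omega$ be a global minimizer of (4), where $\lambda\geq0$ may depend on the data in any way. Put $R_{\rm hier}=\sup_{\mathcal F}\mathbb ED(\widehat\Omega,\Omega)$.

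(i) If $K$ is fixed, then $nR_{\rm hier}\ge(2-o(1))\log p\sum_\ell s_\ell^{1/3}$.

(ii) For any $K$ allowed by (C) and all large $p$, $nR_{\rm hier}\ge c_0K^{2/3}\sum_\ell s_\ell^{1/3}$, with an absolute constant $c_0>0$.

Theorem 3 gives lower bounds only. It does not cover arbitrary local minimizers of (4).

## 4 Examples

### Example 1: A Fixed Number of Categories

Let $K$ be fixed, let $\mathcal A$ contain all subsets, and suppose $q\log p/p\to\infty$. Theorem 2 gives $R_{\rm joint}\sim2q\log p/n$. Estimating all $K$ models thus costs as much as estimating one model on the union graph. The gain over separate estimation is the average number of categories per link.

If all links are common, this gain is $K$. Under the conditions of Theorem 3, the hierarchical penalty gains at most $K^{2/3}$.

### Example 2: Many Categories with a Common Graph

Let $s_\ell=K$ for all $\ell$. This class constrains only the union of the graphs. Table 1 evaluates (1).

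Table 1: The price of a common link.

| $K/\log p$ | $\to0$ | 0.5 | 1 | 2 | 4 | $\ge6.52$ |
|---|---|---|---|---|---|---|
| $\psi(K)/\log p$ | 2 | 2.97 | 3.51 | 4.29 | 5.43 | $K/\log p$ |
| Ratio to the price with known location | $\infty$ | 5.94 | 3.51 | 2.15 | 1.36 | 1 |

### Example 3: No Common Structure

Let every link belong to one category. Then $R_{\rm joint}\sim R_{\rm sep}$, and the estimator of Theorem 1 attains this risk without being told that nothing is shared. Now take $d=K$ and $q=\lfloor Kp/4\rfloor$, with $n$ large enough for Theorem 3. Part (ii) shows that $R_{\rm hier}/R_{\rm sep}$ is at least of order $K^{2/3}/\log p$. The hierarchical penalty can therefore be worse than separate estimation by an unbounded factor.

## Appendix

Throughout, $\varepsilon$ is fixed and $p$ is large. Constants $C$ depend only on $\tau_1,\tau_2$, while constants $c>0$ may also depend on $\varepsilon$. All terms $o(\cdot)$ and $p^{o(1)}$ are uniform over profiles and over $\mathcal F$. Write $T=\{e_1,\dots,e_q\}$, so that $q\le p^{1+o(1)}$. Put $A_e=A_\ell$ if $e=e_\ell$, $A_e=\emptyset$ for other pairs, and $s_e=|A_e|$.

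**Lemma 1** The function $\rho$ is increasing and subadditive, and $2L\le\rho(s)\le2L+2\sqrt{sL}$. In particular, $(s+L)/2\le\psi(s)\le3(s+L)$.

*Proof.* The function $h_s(x)$ is increasing and convex in $x\ge0$, vanishes at zero, and decreases in $s$. So $\rho$ increases. Since $h_1(\rho(s)/s)=2L/s$, the ratio $\rho(s)/s$ decreases, which gives subadditivity. The lower bound follows from $h_s(x)\le x$. The upper bound follows from $\log(1+2u+2u^2)\le2u$ with $u=\sqrt{L/s}$. □

**Lemma 2** With probability at least $1-(np)^{-2}$, we have $\max_k\|\widetilde\Omega^{(k)}-\Omega^{(k)}\|_{\rm op}=o(n^{-1/4})$.

*Proof.* Condition (C) implies $d^4\log(np)=o(\sqrt n)$. This is immediate if $n\le p^{10}$, and otherwise $d^4\le n^{2/5}$. By Bernstein's inequality, all elements of $S_0-\Sigma$ are at most $t$ in absolute value with the stated probability.

On this event a true column $\omega_j$ is feasible, because $|\omega_j|_1\le M$. The solution $w$ therefore has $|w|_1\le M$. It follows that $|\Sigma(w-\omega_j)|_\infty\le2Mt$ and $|w-\omega_j|_\infty\le2M^2t$. Thresholding then removes every false link and leaves errors of at most $4M^2t$. The operator norm error is $O(d^2t)=o(n^{-1/4})$, and no reset occurs. □

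Until the end of the proof of Theorem 1 we condition on a pilot satisfying Lemma 2. Then $Y=\theta+b+\xi$, where
$$\theta=\sqrt{n_1}\,\Omega,\qquad b=-\sqrt{n_1}(\widetilde\Omega-\Omega)\Sigma(\widetilde\Omega-\Omega),\qquad\xi=-\sqrt{n_1}\,\widetilde\Omega(S_1-\Sigma)\widetilde\Omega .$$
We have $\max_k\|b^{(k)}\|_{\rm op}=o(1)$, and $\mathsf Pb$ is a fixed linear combination of the tuples $\widetilde\Omega^ib\,\widetilde\Omega^i$, $i\le r$. Hence
$$\|b\|^2=o(Kp),\qquad\text{and all coordinates of $b$ and $\mathsf Pb$ are $o(1)$.}\tag{5}$$

In one category, let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Sigma^{1/2}\widetilde\Omega V\widetilde\Omega\Sigma^{1/2}$. The contribution of this category to $\langle V,\xi\rangle$ has variance $\sum\mu_i^2/2$. The logarithm of its exponential moment is $\frac{n_1}{2}\sum_i\{\mu_i/\sqrt{n_1}-\log(1+\mu_i/\sqrt{n_1})\}$. Since $L=o(\sqrt n)$, there is a positive $\eta=o(1)$ such that the covariance of $\xi$ lies between $(1-\eta)\mathsf C$ and $(1+\eta)\mathsf C$, and
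$$\log\mathbb Ee^{\langle V,\xi\rangle}\le\tfrac12(1+\eta)\langle V,\mathsf CV\rangle\quad\text{whenever }\max_k\|V^{(k)}\|_F\le L.\tag{6}$$

**Lemma 3** Let $F$ be a fixed set of $m\ge1$ entries located at no more than $J$ pairs. Let $X$ be $X(F)$ or $Z_F$, and put $u=\mathbb EX$.

(a) If $X=X(F)$, or if $F$ is located at a single pair, then with probability at least $1-p^{-c}$,
$$\big||X|^2-|u|^2-m\big|\le\tfrac\varepsilon2(|u|^2+m+L).\tag{7}$$

(b) If $X=X(F)$ and $|u|^2=o(m)$, then $\mathbb P[|X|^2>(1+\varepsilon)\{m+\rho(m)\}]\le p^{-1-c}$.

(c) If $|u|^2=o(m)$, then $\mathbb P\{|X|^2>m+\varepsilon(m+JL)\}\le p^{-3}$.

*Proof.* The coordinates of $\zeta=X-u$ have the form $\langle V_a,\xi\rangle$. Each $V_a$ has bounded norm and belongs to one category, and at most $J$ of them belong to any category. The matrix $\Gamma=(\langle V_a,\mathsf CV_{a'}\rangle)$ has unit diagonal and $\|\Gamma\|_{\rm op}\le\beta/\alpha$. In (a) and (b), $\Gamma=I$. By (6), the event $|\zeta|_\infty\le6\sqrt L$ fails with probability at most $p^{-10}$.

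We use a truncated form of the Gaussian averaging argument of Hsu et al. (2012). Let $g\sim N(0,I_m)$ be independent of $\zeta$, and let $0<v<1$. If $|\zeta|_\infty\le6\sqrt L$, then
$$\mathbb E_g\big[e^{\sqrt v\,g^{\mathsf T}\zeta};\,|g|_\infty\le12\sqrt L\big]=e^{v|\zeta|^2/2}\,\mathbb P_g\big(|g+\sqrt v\zeta|_\infty\le12\sqrt L\big)\ge\tfrac12e^{v|\zeta|^2/2}.$$
Take expectations over $\zeta$, apply (6), and put $\kappa=(1+\eta)v$. Markov's inequality gives, for $0<\kappa<1/\|\Gamma\|_{\rm op}$,
$$\mathbb P\{|\zeta|^2>(1+\eta)(m+x)\}\le2e^{-\kappa(m+x)/2}\det(I-\kappa\Gamma)^{-1/2}+p^{-10}.\tag{8}$$
When $\Gamma=I$ and $\kappa=x/(m+x)$, the first term on the right is $2e^{-h_m(x)/2}$.

The event in (b) implies that in (8) with $x=(1+\varepsilon/2)\rho(m)$. By convexity, $h_m(x)\ge(2+\varepsilon)L$, which proves (b).

The event in (c) implies that in (8) with $x=\varepsilon(m+JL)/2$. Take $\kappa=\varepsilon\alpha/(2\beta)$. Then $-\log\det(I-\kappa\Gamma)\le\kappa m+\kappa^2m\beta/\alpha$, and the first term in (8) is at most $2e^{-\kappa\varepsilon JL/4}\le2p^{-4}$. This proves (c).

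For (a), take $x=\varepsilon(m+L)/8$. Since $h_m(x)\ge x^2/\{2(m+x)\}\ge cL$, inequality (8) controls the upper tail of $|\zeta|^2$. For the lower tail, write $|\zeta|^2=\sum U_k$ as a sum over at most $m$ categories. The $U_k$ are independent and nonnegative, their second moments are bounded in terms of $J$, and $\sum\mathbb EU_k\ge(1-\eta)m$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\geq0$ gives
$$\mathbb P\Big\{\sum(U_k-\mathbb EU_k)\le-x\Big\}\le\exp\Big\{-\frac{x^2}{2\sum\mathbb EU_k^2}\Big\}\le p^{-c}.$$
Thus $||\zeta|^2-m|\le\varepsilon(m+L)/4$ outside an event of probability $p^{-c}$. Finally, (6) gives $|u^{\mathsf T}\zeta|\le\varepsilon|u|\sqrt L/4$ outside another such event. These two bounds imply (7). □

Call a set $G$ of entries *admissible* if it contains all diagonal entries and its set of categories at each pair belongs to $\mathcal A$. Let $j(G)$ be the number of pairs outside $T$ that it uses.

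**Lemma 4** With probability at least $1-p^{-10}$, every admissible $G$ satisfies
$$\|\Pi_G\xi\|_{\mathsf H}\le(1+o(1))|G|^{1/2}+C\{q\log|\mathcal A|+(j(G)+1)KL\}^{1/2}.$$

*Proof.* Put $W=\mathsf H\xi=-\sqrt{n_1}(S_1-\Sigma)$. Then $\|\Pi_G\xi\|_{\mathsf H}=\sup\langle V,W\rangle$, where the supremum is over $V$ supported on $G$ with $\|V\|_{\mathsf H}\le1$. Let $V^\circ$ be the restriction of $V$ to $T$ and the diagonal, and let $f_G=\sup\langle V^\circ,W\rangle$ over the same $V$. If $G'$ is the set of entries of $G$ at pairs outside $T$, then
$$\big|f_G-\|\Pi_G\xi\|_{\mathsf H}\big|\le C|W_{G'}|.\tag{9}$$
The covariance bound for $\xi$ gives $\mathbb E\|\Pi_G\xi\|^2_{\mathsf H}\le(1+\eta)|G|$. Therefore $\mathbb Ef_G\le\{(1+\eta)|G|\}^{1/2}+C\{j(G)K\}^{1/2}$.

Regard $f_G$ as a function of the whitened observations, which are standard Gaussian. Let $\mathcal K$ be the set on which $v^{\mathsf T}S_1^{(k)}v\le2|v|^2/\tau_1$ for all $k$ and all $v$ with at most $d+1$ nonzero coordinates. This set is convex. It contains the event that all coordinates of $W$ are at most $C\sqrt L$ in absolute value, which has probability at least $1-p^{-11}$ by (6).

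The columns of $V^\circ$ have at most $d+1$ nonzero elements. On $\mathcal K$, the squared gradient of $\langle V^\circ,W\rangle$ is therefore
$$\sum_k\operatorname{trace}\big(V^{\circ(k)}S_1^{(k)}V^{\circ(k)}\Sigma^{(k)}\big)\le C .$$
So $f_G$ is $C$-Lipschitz on $\mathcal K$, and has a $C$-Lipschitz extension $\tilde f_G$ to the whole space. Gaussian concentration (Boucheron et al., 2013) gives $\operatorname{Var}\tilde f_G\le C^2$ and $\mathbb P(\tilde f_G>\mathbb E\tilde f_G+x)\le e^{-x^2/(2C^2)}$. Since $f_G\ge0$, the variance bound yields $\mathbb P(\mathcal K)\,\mathbb E\tilde f_G\le\mathbb Ef_G+C$.

At most $|\mathcal A|^q(p^2|\mathcal A|)^j$ admissible sets have $j(G)=j$. Take a union bound with $x=C\{q\log|\mathcal A|+(j+1)L\}^{1/2}$, and then apply (9) with $|W_{G'}|^2\le CjKL$. □

**Proof of Theorem 1**

*Exceptional pairs.* Let $\mathcal N$ be the set of pairs within $J$ neighbour steps of $T$ or of a diagonal position. Given the pilot it is nonrandom, and $|\mathcal N|\le p^{1+o(1)}$. A *configuration* is a connected set of at most $J$ pairs, with a nonempty member of $\mathcal A$ attached to each. We identify it with its set of entries. Each pair belongs to $p^{o(1)}$ configurations.

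Call a pair $e$ *exceptional* in either of the following cases.

1. It lies in $\mathcal N$, and (7) fails either for $(Z_{e,k})_{k\in B\setminus A}$ with some $A,B\in\mathcal A$, or for $X(F)$ with some configuration $F$ containing $e$.
2. It lies outside $\mathcal N$ and is retained.

Let $\nu$ be the number of exceptional pairs. We claim that
$$\mathbb E\nu\le p^{1-c}.\tag{10}$$
Lemma 3(a) and a union bound handle case 1.

In case 2, suppose first that the cluster of $e$ is small. None of its positions is a neighbour of $T$ or of the diagonal, so its configuration $F$ has $(\mathsf P\theta)_F=0$. By (5) and Lemma 3(b), a given configuration of this kind passes Step 3 with probability at most $p^{-1-c}$.

Suppose instead that the cluster is not small. Since $e\notin\mathcal N$, it contains a connected set of exactly $J$ pairs that includes $e$ and avoids $T$. At each of these pairs the empty set violates (3) for some $B$. Adding the $J$ violated inequalities gives the event of Lemma 3(c) for a configuration containing $e$, and $|u|^2=o(m)$ by (5). In total, a given pair falls under case 2 with probability at most $p^{o(1)}(p^{-1-c}+p^{-3})$. This proves (10).

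Let $\Xi$ be the largest absolute coordinate of $\xi$. We write $\mathcal R$ for any quantity bounded by $p^{o(1)}(1+\Xi^2)\nu$.

*Signal lost in Step 1.* Let $e\in\mathcal N$ be nonexceptional. For $k\notin A_e$ the mean of $Z_{e,k}$ is $o(1)$, so (7) shows that $A_e$ is acceptable. Therefore
$$|\widehat A_e|\le s_e.\tag{11}$$
In particular, every retained pair outside $T$ is exceptional. Next, apply (3) and (7) with $B=A_e$ and $A=\widehat A_e$. The corresponding mean vector has $|u|^2\le3\varepsilon(s_e+L)$. By (5),
$$\sum_{k\in A_e\setminus\widehat A_e}\theta_{e,k}^2\le C\varepsilon(s_e+L).$$
For an exceptional $e\in T$, (3) alone bounds this sum by $C(K+L+K\Xi^2)$. Let $\theta'$ be the restriction of $\theta$ to the entries with $k\notin\widehat A_e$. Summing over $T$ and using Lemma 1, we obtain
$$\|\theta'\|^2\le C\varepsilon N+\mathcal R.\tag{12}$$

*Signal lost in Step 3.* Let $\theta''$ be the restriction of $\theta$ to the entries of discarded clusters. Only clusters that meet $T$ contribute, and these lie in $\mathcal N$. For such a cluster, with entry set $F$ and $m=|F|$, put
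$$u_F=\{(\mathsf{PCP})_{FF}\}^{-1/2}\{\mathsf P(\theta+b)\}_F .$$
If the cluster has no exceptional pair, all its pairs belong to $T$ by (11). The rule in Step 3, together with (7), (11) and Lemma 1, gives
$$|u_F|^2\le\rho(m)+C\varepsilon(m+L)\le\sum_{e\text{ in the cluster}}\{\rho(s_e)+C\varepsilon\psi(s_e)\}.$$
If it has an exceptional pair, Step 3 still gives $|u_F|^2\le p^{o(1)}(1+\Xi^2)$, because $X(F)$ involves only $p^{o(1)}$ coordinates of $\xi$. Let $N_{\rm dis}$ be the sum of $\rho(s_e)$ over the discarded pairs of $T$. Then
$$\sum_F|u_F|^2\le N_{\rm dis}+C\varepsilon N+\mathcal R.\tag{13}$$

Positions in different clusters are never neighbours. Consequently,
$$\{\mathsf P(\theta+b)\}_F=\mathsf P_{FF}\theta_F+\{\mathsf P(\theta'+b)\}_F,\qquad\langle\theta'',\mathsf P\theta''\rangle=\sum_F\theta_F^{\mathsf T}\mathsf P_{FF}\theta_F .$$
By (2), $|\{(\mathsf{PCP})_{FF}\}^{-1/2}\mathsf P_{FF}\theta_F|^2\ge\theta_F^{\mathsf T}\mathsf P_{FF}\theta_F$. The sets $F$ are disjoint, so the triangle inequality and (2) yield
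$$\sqrt{1-\varepsilon}\,\|\theta''\|_{\mathsf H}\le\Big(\sum_F|u_F|^2\Big)^{1/2}+C\|\theta'+b\| .$$
Combine this with (5), (12), (13) and the inequality $(x+y)^2\le(1+\sqrt\varepsilon)x^2+(1+1/\sqrt\varepsilon)y^2$. The result is
$$\|\theta'+\theta''\|^2_{\mathsf H}\le N_{\rm dis}+C\sqrt\varepsilon N+\mathcal R.\tag{14}$$

*Refitting.* Put $\widehat\theta=\Pi_{\widehat G}Y$. Since $\theta-\theta'-\theta''$ is supported on $\widehat G$, orthogonality gives
$$\|\widehat\theta-\theta\|_{\mathsf H}^2\le\|\Pi_{\widehat G}(\xi+b)\|^2_{\mathsf H}+\|\theta'+\theta''\|^2_{\mathsf H}.\tag{15}$$
Let $N_{\rm ret}$ be the sum of $s_e$ over the retained pairs of $T$. By (11), $|\widehat G|\le Kp+N_{\rm ret}+K\nu$ and $j(\widehat G)\le\nu$. No pair is both retained and discarded, so
$$Kp+N_{\rm ret}+N_{\rm dis}\le N .$$
Also $q\log|\mathcal A|+KL=o(N)$, by (C) and Lemma 1.

With probability at least $1-2p^{-10}$, the conclusion of Lemma 4 holds and $\Xi\le C\sqrt L$. On this event, (5), (14) and (15) give
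$$\|\widehat\theta-\theta\|^2_{\mathsf H}\le(1+C\sqrt\varepsilon)N+p^{o(1)}\nu .$$
The last term has expectation $o(p)$ by (10). On the complementary event, (14) and (15) give the bound $p^{2+o(1)}(1+\Xi^2)$. Since $\mathbb E\Xi^4\le CKp^2$, this event contributes $o(1)$ to the expectation, by the Cauchy–Schwarz inequality. Thus $\mathbb E\|\widehat\theta-\theta\|_{\mathsf H}^2\le(1+C\sqrt\varepsilon)N$.

*Entropy loss.* The truncation in Step 4 is the $\mathsf H$-projection onto the convex set $\{V:(1-\varepsilon)\widetilde\Omega\preceq V\preceq(1+\varepsilon)\widetilde\Omega\}$. This set contains $\Omega$, so truncation does not increase the distance to $\Omega$. The eigenvalues of $\Sigma^{1/2}\widehat\Omega_\varepsilon\Sigma^{1/2}$ are within $2\varepsilon$ of one, where $x-1-\log x\le(1+C\varepsilon)(x-1)^2/2$. Hence
$$D(\widehat\Omega_\varepsilon,\Omega)\le(1+C\varepsilon)\|\widehat\theta-\theta\|^2_{\mathsf H}/n_1 .$$
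This proves the bound conditionally on the pilot. If the pilot fails Lemma 2, the loss is still at most $CKp$, and this case adds at most $CKp(np)^{-2}=o(N/n)$ to the risk. The last assertion of the theorem follows by a diagonal argument. □

**Proof of Theorem 2**

The upper bound for $R_{\rm joint}$ is Theorem 1. For $R_{\rm sep}$, apply Theorem 1 with $K=1$ to each category, and note that $\psi(1)\sim2L$. For $R_{\rm known}$, run Step 4 with the set $G$ consisting of the diagonal entries and the $(e_\ell,k)$ with $k\in A_\ell$. No signal is lost, and $\mathbb E\|\Pi_G\xi\|^2_{\mathsf H}\le(1+\eta)|G|$. It remains to prove the lower bounds. Fix $\delta\in(0,1)$.

*The prior.* Take two disjoint sets $U,V$ of $\lfloor p/2\rfloor$ variables, and disjoint blocks $V_1,\dots,V_d\subset V$ of size $\lfloor|V|/d\rfloor$. Give each link $\ell$ its own couple $(u_\ell,a_\ell)$, with $u_\ell$ among the first $\lceil q/d\rceil$ elements of $U$ and $a_\ell\in\{1,\dots,d\}$. Let $e_\ell=\{u_\ell,v_\ell\}$ with $v_\ell\in V_{a_\ell}$. Choose $(v_1,\dots,v_q)$ uniformly subject to all degrees being at most $d$.

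Different links have disjoint sets of possible locations. At most $p/(4d)+1$ variables of a block can have degree $d$. So, given the other locations, $v_\ell$ is uniform on a set of $m\ge p/(5d)$ variables.

Choose the values independently of each other and of the locations. Call link $\ell$ *hidden* if $s_\ell<\rho(s_\ell)$; then $s_\ell$ and $\rho(s_\ell)$ are $O(L)$. A hidden link has the vector of values $x/\sqrt n$, with $x$ uniform on the sphere $|x|^2=(1-\delta)\rho(s_\ell)$ in $\mathbb R^{A_\ell}$. Each value of every other link, and each $\omega_{jj}^{(k)}-1$, is $x/\sqrt n$ with $x$ drawn from the density $L^{-1/2}\cos^2\{\pi x/(2\sqrt L)\}$ on $[-\sqrt L,\sqrt L]$.

Under this prior $\|\Omega^{(k)}-I\|_{\rm op}=O(d\sqrt{L/n})=o(1)$, so $\Omega\in\mathcal F$. The Bayes estimator $\{\mathbb E(\Sigma\mid\text{data})\}^{-1}$ is also $I+o(1)$ in operator norm. Its loss is therefore $(1+o(1))\|\widehat\Omega-\Omega\|^2$. This squared error is at least the sum of the errors on the diagonal and on the disjoint sets of locations of the links. We bound each term separately, and may reveal additional information when doing so.

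*Diagonal entries and links that are not hidden.* Reveal everything except one value. The van Trees inequality (Gill and Levit, 1995) bounds its Bayes squared error below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The latter is $\pi^2n/L=o(n)$. The former is $n(\sigma_{jj}\sigma_{j'j'}+\sigma_{jj'}^2)\sim n$ off the diagonal, and $n\sigma_{jj}^2/2\sim n/2$ on it. Diagonal errors have weight $1/2$ in $\|\cdot\|^2$. Each of these entries thus contributes at least $(1-o(1))/n$.

*Hidden links.* Reveal everything except the location $v_\ell$ and the vector $x$ of one hidden link. Write $s=s_\ell$ and $\rho_0=(1-\delta)\rho(s)$. Let $\mathbb P_0$ be the law of the data with this link deleted, and $\Sigma_0$ its covariance. Let $\Lambda_v$ be the likelihood ratio, relative to $\mathbb P_0$, of location $v$ with $x$ integrated out, and let $\pi_v$ be the posterior probability of $v$.

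At location $v$, the posterior mean of the scaled link has norm at most $\pi_v\sqrt{\rho_0}$. The Bayes squared error is the expected squared norm of the parameter minus its expected inner product with the posterior mean. It is therefore at least $\rho_0(1-\mathbb E\pi_{v_\ell})/n$. For any $z>0$,
$$\mathbb E[\pi_{v_\ell};\Lambda_{v_\ell}\le z]=\frac1m\sum_v\mathbb E_0[\Lambda_v\pi_v;\Lambda_v\le z]\le\frac zm .$$
With $z=p^{1-\delta/2}$, the right side tends to zero. It suffices to show that $\Lambda_{v_\ell}\le p^{1-\delta/2}$ with probability tending to one.

For $k\in A_\ell$ put $y_k=-\sqrt n(S^{(k)}-\Sigma_0^{(k)})_{e_\ell}$. Expanding the log determinant shows that the log likelihood ratio of values $x'$ at the true location is $y^{\mathsf T}x'-\rho_0/2+o(L)$, uniformly on the sphere. Given the true $x$, the $y_k$ are independent, with means $(1+o(1))x_k$, variances $1+o(1)$ and bounded fourth central moments. Chebyshev's inequality gives $|y|^2=\rho_0+s+o_P(L)$.

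Let $g\sim N(0,(\rho_0/s)I_s)$. Then
$$\mathbb E_g\,e^{y^{\mathsf T}g-|g|^2/2}=\Big(1+\frac{\rho_0}s\Big)^{-s/2}\exp\Big\{\frac{\rho_0|y|^2}{2(\rho_0+s)}\Big\}=\exp\{h_s(\rho_0)/2+o_P(L)\}.$$
Fix $\gamma>0$ small enough that $\gamma\rho_0\le\delta L/2$. The probability that $\rho_0\le|g|^2\le(1+\gamma)\rho_0$ is bounded below uniformly in $s$. The average of $e^{y^{\mathsf T}x'}$ over a centred sphere increases with its radius. Restricting the expectation to this shell therefore gives
$$\log\Lambda_{v_\ell}\le h_s(\rho_0)/2+\gamma\rho_0/2+o_P(L)\le(1-3\delta/4)L+o_P(L),$$
where the last step uses the convexity of $h_s$. Each hidden link thus contributes at least $(1-\delta-o(1))\rho(s_\ell)/n$. Summing and letting $\delta\to0$ proves the bound for $R_{\rm joint}$.

For $R_{\rm known}$, use the prior with no hidden links. For $R_{\rm sep}$, give every link independent values $\pm\{(1-\delta)\rho(1)/n\}^{1/2}$ in its categories. The best separate estimator of $\Omega^{(k)}$ is $\{\mathbb E(\Sigma^{(k)}\mid k\text{-th sample})\}^{-1}$. The argument above applies to each sample with $s=1$, and gives $(1-\delta-o(1))\rho(1)/n$ for each $\ell$ and each $k\in A_\ell$. □

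**Proof of Theorem 3**

Fix one of the placements of the links used in the preceding proof. It leaves at least $p/5$ variables isolated. Let $\Omega$ have unit diagonal and $\omega^{(k)}_{e_\ell}=as_\ell^{-1/3}$ for $k\in A_\ell$, and put
$$B=\|\Omega-I\|^2=a^2\sum_\ell s_\ell^{1/3}.$$
Both choices of $a$ below give $B=o(1)$, so $\Omega\in\mathcal F$.

It suffices to bound the loss from below on the event $D(\widehat\Omega,\Omega)\le B$. On this event $D(\widehat\Omega,\Omega)=(1+o(1))\|\widehat\Omega-\Omega\|^2$, and $W=\widehat\Omega^{-1}$ satisfies
$$\|W-I\|^2=O(B).\tag{16}$$
A subscript $e$ now denotes the $K$-vector at the pair $e$, and we write $x=\widehat\Omega_e$. Replacing $x$ by $x+z$ cannot decrease (4). So, for $|z|=o(1)$,
$$2z^{\mathsf T}(S-W)_e+(1+o(1))|z|^2+2\lambda\big(|x+z|_1^{1/2}-|x|_1^{1/2}\big)\ge0.\tag{17}$$

Put $\mu=\frac32\lambda^{2/3}$. We compare $\mu$ with a level $\mu_0$ chosen below. Suppose $\mu\le\mu_0$, and let $A$ be any set of $s$ categories. Take $z$ supported on $A$, with magnitudes $\frac23\mu_0s^{-1/3}$ and signs opposite to those of $(S-W)_e$. By subadditivity of the square root, the penalty term in (17) is at most $2|z|^2$. Hence
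$$\frac1s\sum_{k\in A}|(S-W)^{(k)}_e|\le(1+o(1))\mu_0s^{-1/3}\quad\text{for every pair }e.\tag{18}$$

We also use two standard facts about the isolated variables. Their sample variances are uniformly $1+o_P(1)$. Their sample correlations are pairwise independent, by spherical symmetry, with density proportional to $(1-y^2)^{(n-3)/2}$.

(i) Fix $\delta\in(0,1/2)$, and put $t_0=\sqrt{2L/n}$, $\mu_0=(1-\delta)t_0$ and $a=(1-\delta)\mu_0$. Each of these correlations exceeds $(1-\delta/2)t_0$ with probability $p^{-(1-\delta/2)^2+o(1)}$. By Chebyshev's inequality, at least $p^{1+\delta/2}$ of them do so in the first category, with probability tending to one. If $\mu\le\mu_0$, then (18) with $s=1$ forces $|W_e^{(1)}|\ge\delta t_0/3$ at all these pairs. This contradicts (16), since $B\le p^{1+o(1)}t_0^2$. We may therefore assume $\mu>\mu_0$.

Put $\Phi=|x|^2+2\lambda|x|_1^{1/2}$ and $v=(\Sigma-S)+(W-\Sigma+\widehat\Omega-\Omega)$. Taking $z=-x$ in (17) gives
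$$2x^{\mathsf T}(\Omega_e+v_e)\ge(1-o(1))\Phi .$$
For any set $A$ of $s$ categories, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give $\Phi\ge2\mu s^{-1/3}\sum_{k\in A}|x_k|$. For $e\in T$ it follows that
$$2x^{\mathsf T}\Omega_e\le(1-\delta)\Phi,\qquad 2x^{\mathsf T}v_e\le K^{1/3}|v_e|\Phi/\mu_0 .$$
Thus $x=0$ unless $|v_e|\ge\delta\mu_0/(2K^{1/3})$.

Since $W-\Sigma=-W(\widehat\Omega-\Omega)\Sigma$, we have $\sum_{e\in T}|v_e|^2=O_P(q/n)+o(B)=o_P(qt_0^2)$. All but $o_P(q)$ links are therefore estimated by zero, and the loss is at least $(1-o_P(1))B$. Letting $\delta\to0$ proves (i).

(ii) Put $\mu_0=K^{1/3}/(4\sqrt n)$ and $a=\mu_0/10$. The average of $\sqrt n|S_e^{(k)}|$ over all categories and all pairs of isolated variables converges in probability to $\sqrt{2/\pi}$. If $\mu\le\mu_0$, then (18) with $s=K$ forces the corresponding average of $\sqrt n|W_e^{(k)}|$ to exceed $1/2$. This gives $\|W-I\|^2\ge cKp^2/n$, which contradicts (16) because $B\le Kq/n$.

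So suppose $\mu>\mu_0$. Adding the inequalities (17) for $z=x$ and $z=-x$ gives $|x|^2\ge\lambda|x|_1^{1/2}/2$. Suppose that a link with $s_e=s$ had $|x-\Omega_e|\le|\Omega_e|/2$. Then $|x|^2\le\frac94a^2s^{1/3}$ and $|x|_1\ge\frac12as^{2/3}$, and therefore $\lambda\le7a^{3/2}$. But $\mu>10a$ implies $\lambda>17a^{3/2}$, a contradiction. Every link thus has squared error at least $|\Omega_e|^2/4$. With probability tending to one, the loss is at least
$$\frac B5=\frac{K^{2/3}\sum_\ell s_\ell^{1/3}}{8000\,n}.$$
□
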